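# How Parameter Mismatch Sets the Pixel-Counting Dimension of the Edge of Chaos in Finite-Width MLPs with Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of a finite-width network are drawn once and its weight and bias scales are swept, the boundary between order and chaos looks fractal. We determine its dimension, as measured by counting boundary pixels, as the depth $L$ tends to infinity. The networks are Gaussian MLPs of fixed width $F\ge3$, with nonzero bias and a sigmoidal activation such as tanh or erf.

Take a rectangle of hyperparameters that passes from order to chaos as the weight scale varies, and a grid of step $\exp(-L^{o(1)})\le\varepsilon\ll(L\log L)^{-1/2}$. In probability, the depth-$L$ Lyapunov exponent changes sign across at least order $\varepsilon^{-2}(L\log(1/\varepsilon))^{-1/2}$ grid edges. This order is exact when the limiting exponent crosses zero transversally. The dimension is therefore 2, with a logarithmic correction.

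Non-integer dimensions occur on the ordered side. Let $\alpha$ be the positive root of the moment Lyapunov function. Where $\alpha<1$, transversal level sets have local dimension $2-\alpha/2\in(3/2,2)$ over a polynomial range of scales. For the two-input distance used in experiments, a positive expected fraction of all edges in the chaotic phase lie on the boundary, down to exponentially small steps.

## 1 Introduction

Mean-field theory separates ordered from chaotic initializations by a smooth curve (Poole et al., 2016; Schoenholz et al., 2017). D'Inverno et al. (2026) magnified the corresponding boundary for a finite-width MLP and estimated a box dimension of about 1.85. Anonymous (2026) took up the prior question of where the boundary lies, and located the zero of the quenched Lyapunov exponent. The box counts in that paper did not settle on a stable curve. To our knowledge, no dimension has been proved for this boundary.

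The infinite-depth exponent cannot explain the pictures, because it is analytic in the hyperparameters (Proposition 1). The explanation lies in the finite-depth fluctuations, and in how they change between adjacent pixels.

Adjacent pixels are two networks with the same weights and a parameter mismatch $\delta$. Their states are usually close, but a run of expanding layers occasionally carries them a macroscopic distance apart. Their tangent vectors then grow differently, and the discrepancy persists after the states rejoin. We show that these episodes occupy a fraction $\delta^\alpha$ of the layers just inside the ordered phase, and a fraction $1/\log(1/\delta)$ at the edge. This fixes the roughness of the fluctuations (§3). A local limit theorem turns roughness into pixel counts for a single draw of the weights (§4).

**Notation.** We write $f\asymp g$ when $f/g$ stays between two positive constants. For random $N_L$, $N_L\gtrsim_{\mathbb P}n_L$ means $\lim_{c\downarrow0}\liminf_L\mathbb P(N_L\ge cn_L)=1$. If $N_L/n_L$ is also tight, we write $N_L\asymp_{\mathbb P}n_L$.

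**Contributions.**

- *Proved*, for the networks of §2:
  - the order of the roughness, at the edge and wherever $0<\alpha<1$ (Theorem 1);
  - dimension 2 for the order/chaos boundary, with its logarithmic correction at a transversal crossing (Theorem 2);
  - dimension $2-\alpha/2$ for transversal ordered level sets, and the threshold $\alpha=1$ (Theorem 3);
  - positive expected density of the two-input boundary in the chaotic phase (Theorem 4).
- *Open:* zero bias, and message passing on irregular graphs.

## 2 Setup, the set being counted, and the exponent α

Fix $F\ge3$, an input $h^0\in[-1,1]^F$ and a unit tangent $v^0$. For $\theta=(\sigma_w,\sigma_b)\in(0,\infty)^2$, let

$$z^{n+1}=\sigma_wW^nh^n+\sigma_bb^n,\quad h^{n+1}=\phi(z^{n+1}),\quad v^{n+1}=J_nv^n,\quad J_n=\sigma_wD(z^{n+1})W^n, \tag{1}$$

where $D(z)=\operatorname{diag}\phi'(z_i)$. The entries of $W^n$ are $\mathcal N(0,1/F)$, those of $b^n$ are $\mathcal N(0,1)$, and all are independent. *The same draw is used for every $\theta$.*

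The activation is an odd $C^2$ bijection $\mathbb R\to(-1,1)$ with bounded $\phi'$ and $\phi''$, and

$$\phi'>0,\qquad|\phi''(x)|\le C(1+|x|)\phi'(x). \tag{2}$$

Both tanh and erf qualify. Put $S_L(\theta)=\log|v^L|$ and $\chi_L=S_L/L$.

**Proposition 1** (The limit is smooth). *For each $\theta$, $\chi_L(\theta)\to\chi(\theta)$ almost surely. The moment Lyapunov function $\Lambda_\theta(p)=\lim L^{-1}\log\mathbb E|v^L|^p$ exists for $p$ near $[0,1]$. It is convex in $p$ and analytic in $(p,\theta)$, and*
$$\Lambda(0)=0,\qquad\Lambda'(0)=\chi,\qquad\Lambda''(0)=\sigma^2:=\lim L^{-1}\operatorname{Var}S_L>0.$$
*For all large $F$, $\chi$ takes both signs on some line of constant $\sigma_b$.*

Where $\chi<0<\Lambda(1)$, convexity gives a unique root $\alpha(\theta)\in(0,1)$ of $\Lambda_\theta$, and it is analytic in $\theta$. This covers every ordered point sufficiently close to the edge, where $\alpha=2|\chi|/\sigma^2+O(\chi^2)$.

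**The count.** Let $U\subset(0,\infty)^2$ be a closed axis-parallel rectangle, with $\sigma_w$ horizontal. An edge of the grid $\varepsilon\mathbb Z^2\cap U$ is *cut* at level $t$ if $\chi_L>t$ at exactly one endpoint. Let $N_L(\varepsilon,t)$ be the number of cut edges. Dimension means the exponent of $1/\varepsilon$ in this count, over a range of scales that widens with $L$.

Write $\mathcal C_t=\{\theta\in U:\chi(\theta)=t\}$. We say that $U$ *straddles* $t$ if $\chi<t$ on one vertical side and $\chi>t$ on the other. We call $U$ *transversal* if $\partial\chi/\partial\sigma_w\neq0$ on $U$. By Proposition 1, rectangles straddling 0 exist at every large width.

## 3 Parameter mismatch sets the roughness

Let $\delta=|\theta'-\theta|$. We consider two regimes.

- **(O)** $\theta$ ranges over a compact set on which $\chi<0<\Lambda(1)$. Put $\omega_\theta(\delta)=\delta^{\alpha(\theta)}$.
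- **(E)** $\theta$ ranges over a compact set, and $|\chi(\theta)|\le\log^{-2}(1/\delta)$. Put $\omega_\theta(\delta)=1/\log(1/\delta)$.

**Theorem 1** (Roughness). *In either regime there is $\delta_0>0$ such that, uniformly for $0<\delta\le\delta_0$, the following limit exists and satisfies*
$$V(\theta,\theta'):=\lim_{L\to\infty}L^{-1}\operatorname{Var}\big(S_L(\theta')-S_L(\theta)\big)\asymp\omega_\theta(\delta).$$

*Proof sketch (Appendices A.3–A.5).* The log-distance between the two states behaves like a random walk confined to $[\log\delta,0]$, and variance accumulates while the walk is near the top. With negative drift, it spends a fraction $\delta^\alpha$ of the time there. With no drift, it spreads over an interval of length $\log(1/\delta)$. The tangent directions contract in every moment below 1, so they add nothing of larger order.

## 4 Roughness sets the dimension

**Theorem 2** (The boundary is two-dimensional). *Let $U$ straddle $0$. Let $\varepsilon=\varepsilon_L\to0$ satisfy $\varepsilon^2L\log(1/\varepsilon)\to0$ and $\log(1/\varepsilon)=L^{o(1)}$. Then*
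$$N_L(\varepsilon,0)\gtrsim_{\mathbb P}\frac{\varepsilon^{-2}}{\sqrt{L\log(1/\varepsilon)}}. \tag{3}$$
*In particular, if also $\log(1/\varepsilon)/\log L\to\infty$, then $\log N_L(\varepsilon,0)/\log(1/\varepsilon)\to2$ in probability.*

*If $U$ is transversal, (3) holds with $\asymp_{\mathbb P}$, and $\mathbb EN_L(\varepsilon,0)$ has the same order.*

**Theorem 3** (Fractional dimension on the ordered side). *Let $U$ be transversal and straddle $t<0$, and let $\varepsilon=L^{-b}$.*

*(i) Suppose $\Lambda(1)>0$ on $\mathcal C_t$, and put $\alpha_+=\max_{\mathcal C_t}\alpha$. For $1/(2-\alpha_+)<b<1/\alpha_+$,*
$$N_L(\varepsilon,t)\asymp_{\mathbb P}\frac1{\sqrt L}\int_{\mathcal C_t}\varepsilon^{-(2-\alpha(\theta)/2)}\,d\sigma_b, \tag{4}$$
*and the expectation has the same order.*

*(ii) Suppose $\Lambda(1)\le0$ on $\mathcal C_t$. For $1/2\le b\le1$, $\mathbb EN_L(\varepsilon,t)=\varepsilon^{-1+o(1)}$.*

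The range in (i) always contains $b=1$. Between any two exponents $b$ in that range, the log–log slope of the count converges in probability to $2-\frac12\min_{\mathcal C_t}\alpha$. Near the edge, the local dimension is $2-|\chi|/\sigma^2+O(\chi^2)$.

*Proof sketch (Appendix A.6).* At a transversal crossing, about $\varepsilon^{-2}L^{-1/2}$ edges lie where $S_L-tL$ has an uncertain sign. There $S_L$ is spread over a range $\sqrt L$ and changes by $\sqrt{LV}$ across an edge. So each such edge is cut with probability of order $\sqrt V$. A second-moment argument across grid rows passes from the mean to a single draw.

D'Inverno et al. (2026) threshold a different observable. It is $d_L(\theta)=|z^L-\tilde z^L|^2$, where $\tilde z^L$ comes from a second input $\tilde h^0\neq h^0$ in $[-1,1]^F$.

**Theorem 4** (The two-input boundary). *Suppose $\chi>0$ on $U$, and fix $\tau>0$. There is $c>0$ such that, for large $L$ and $e^{-cL}\le\varepsilon\le c$, every grid edge has $d_L>\tau$ at exactly one endpoint with probability at least $c$. The expected number of such edges is therefore of order $\varepsilon^{-2}$.*

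## 5 Discussion and limitations

**Reading a measured dimension.** The right side of (3) has local slope $2-1/(2\log(1/\varepsilon))$. This lies between 1.85 and 1.9 for $\varepsilon$ between about $1/30$ and $1/150$. A fitted value below 2 is thus compatible with dimension 2. The comparison is only suggestive, since (3) is asymptotic and holds up to constants, and the published fits use $d_L$.

**Related work.** Sohl-Dickstein (2024) and D'Inverno et al. (2026) give numerical evidence of fractal boundaries in training and at initialization, respectively. Anonymous (2026) and Caesar (2026) compute the finite-width position of the edge. Their calculations involve one hyperparameter value at a time, whereas pixel counts depend on the joint law at several values. Di Lillo et al. (2025) prove fractality in *input* space, at infinite width and for rough activations.

Power-law separation under random multipliers is classical (Kesten, 1973; Pikovsky, 1992; Wilkinson et al., 2015). Related power and inverse-logarithmic singularities of Lyapunov exponents appear in Derrida & Hilhorst (1983) and Daido (1984). Measuring a boundary by how often neighbouring points disagree goes back to Grebogi et al. (1983).

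The proofs borrow three tools. The sub- and supermartingales built from moment eigenfunctions follow Baxendale & Stroock (1988). Lemma 1 is a version of the projective contraction of Le Page (1982). Splitting is the standard construction described by Meyn & Tweedie (2009).

**Limitations.** The width is fixed, and the constants depend on it and on $\sigma_b>0$. Pixel counts are lower bounds for covering numbers, up to a constant, but our upper bounds do not control features smaller than a pixel. Transversality is assumed for the upper bound in Theorem 2, and we do not verify it at the edge. Theorem 4 concerns the expected count.

## A Proofs

**Proof map.**

| result | proof | uses |
|---|---|---|
| Proposition 1, Lemma 1 | A.1, A.2 | splitting |
| Lemmas 2, 3 | A.3 | Proposition 1, Lemma 1 |
| Proposition 2 | A.4 | Lemmas 2, 3 |
| Lemma 4, Theorem 1 | A.5 | Proposition 2, Lemmas 1–3 |
| Theorems 2, 3 | A.6 | Lemma 4, Theorem 1 |
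| Theorem 4 | A.7 | Lemmas 2, 3 |

Parameters stay in a compact set. The constants $c,C>0$ and $\lambda\in(0,1)$ may depend on that set, on $F$, on $\phi$ and on fixed moment exponents. They never depend on $\delta$, the depth or the initial state. A subscript $+$ on a state variable denotes its value one layer later, and $P$ is the transition operator.

We use two cited results.

- Suppose a compact operator on $C(\mathcal X)$ maps nonzero nonnegative functions to strictly positive ones. Then its spectral radius is a simple eigenvalue with a positive eigenfunction and eigenfunctional, and the rest of its spectrum has smaller modulus (Krein & Rutman, 1948). This eigenvalue and its spectral projection vary analytically with the operator (Kato, 1966).
- For martingale increments $d_j$ and $k\ge2$ (Burkholder, 1973),
$$\mathbb E\Big|\sum d_j\Big|^k\le C_k\,\mathbb E\Big(\sum\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big)^{k/2}+C_k\sum\mathbb E|d_j|^k. \tag{5}$$

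### A.1 Splitting, and Proposition 1

The matrix $\Xi=(\sqrt FW,b)$ is standard Gaussian of size $F\times(F+1)$. Put $a=(\sigma_wh/\sqrt F,\sigma_b)$ and, for a unit tangent $u$, put $\bar u=(u,0)$. Then
$$z=\Xi a,\qquad\zeta:=\Xi\bar u,\qquad h_+=\phi(z),\qquad Ju=\sigma_wF^{-1/2}D(z)\zeta.$$

Call a family of vectors *$\kappa$-conditioned* if its Gram matrix has spectrum in $[\kappa,1/\kappa]$. Comparing densities, the joint law of their images under $\Xi$ lies between $c\,\mathcal N(0,\kappa I)$ and $C\,\mathcal N(0,\kappa^{-1}I)$. We may therefore *split* it: toss a coin with success probability $c$, sample from $\mathcal N(0,\kappa I)$ on success, and sample from the normalized remainder otherwise.

Since $\sigma_b\ge c$, the vector $a$ together with any orthonormal family in $\mathbb R^F\times\{0\}$ is uniformly conditioned. On a success for $(a,\bar u)$, the radius $R=|\zeta|$ is independent of $(z,\zeta/|\zeta|)$. It adds $\log R$ to $\log|Ju|$ and does not affect the next state or tangent direction.

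**The transfer operator.** On $\mathcal X=[-1,1]^F\times S^{F-1}$, define
$$T_pf(h,u)=\mathbb E\big[|Ju|^pf(h_+,Ju/|Ju|)\big].$$
This is an integral against the positive Gaussian density of $(z,\zeta)$. That density is analytic in $(\theta,h,u)$ and is dominated, on a complex neighbourhood, by a fixed Gaussian. By (2), $|\log\phi'(x)|\le C(1+x^2)$, so $|\log|Ju||$ has a uniformly bounded exponential moment.

Hence $T_p$ is analytic in $(p,\theta)$ for $p$ near $[0,1]$. It maps bounded functions to Lipschitz functions, so it is compact. For real $p$ it is strictly positive, because the next state has full support.

Its leading eigenvalue is therefore $e^{\Lambda(p)}$, and $e^{-n\Lambda(p)}T_p^n1\to e_p>0$, with $\Lambda$ and $e_p$ analytic. Convexity is Hölder's inequality. For $0<p\le1$, put
$$\Phi_p(h,y)=|y|^pe_p(h,y/|y|)=\lim_n e^{-n\Lambda(p)}\,\mathbb E|J_{n-1}\cdots J_0y|^p .$$
Then $\Phi_p\asymp|y|^p$, the function $\Phi_p$ is even and subadditive in $y$, and
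$$\mathbb E\,\Phi_p(h_+,Jy)=e^{\Lambda(p)}\Phi_p(h,y). \tag{6}$$

**The martingale.** Set $\chi=\Lambda'(0)$, $\psi=\partial_pe_p|_{p=0}$ and $\Psi(h,y)=\log|y|+\psi(h,y/|y|)$. Differentiating (6) at $p=0$ shows that
$$m=\Psi(h_+,Ju)-\Psi(h,u)-\chi$$
has mean zero. Equivalently, $\psi=\mathbb E\log|Ju|+T_0\psi-\chi$. So $\psi$ is Lipschitz in $(h,u)$, as well as in $\theta$. Summing the increments $m$ gives a martingale $M_n$ with
$$S_n=n\chi+M_n+O(1). \tag{7}$$
Its increments have uniformly bounded exponential moments, so $\chi_L\to\chi$ almost surely.

Splitting gives
$$\inf_{x\in\mathbb R}\mathbb P(|m-x|\ge1)\ge c. \tag{8}$$
For complex $p$ near 0 we have $\log T_p^n1=n\Lambda(p)+O(1)$. Differentiating twice identifies $\Lambda''(0)$ with $\sigma^2$, and (8) gives $\sigma^2\ge c$.

**Both signs occur.** By Jensen's inequality $\chi\le\log(\sigma_w\sup\phi')$, which is negative for small $\sigma_w$.

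Now take $\sigma_w=\sigma_b=s\ge1$. The pairs $(z_i,\zeta_i)$ are i.i.d., with $\operatorname{Var}z_i\in[s^2,2s^2]$ and squared correlation at most $1/2$. Hence $\mathbb E[\phi'(z_i)^2\zeta_i^2]\ge c/s$, with $c$ depending only on $\phi$. The expected logarithm of the average of these $F$ terms increases with $F$ to the logarithm of their mean. By Dini's theorem, the convergence is uniform over the possible covariances. Thus $\chi\ge\frac12\log(cs)-o(1)$ as $F\to\infty$, which is positive for a large fixed $s$. ∎

### A.2 Tangent directions forget their start

Let $\angle$ denote the sine of the angle between two lines. It is a metric.

**Lemma 1.** *For $0<q<1$ and $A_n=J_{n-1}\cdots J_0$, we have $\mathbb E\,\angle(A_nu,A_nu')^q\le C\lambda^n\angle(u,u')^q$.*

*Proof.* For orthonormal $u,w$, let $Q_n=|A_nu\wedge A_nw|/|A_nu|^2$. The ratio $\angle(A_nu,A_nu')/\angle(u,u')$ is the geometric mean of two such quantities. By Cauchy–Schwarz it suffices to show $\sup\mathbb EQ_n^q\le C\lambda^n$, the supremum being over states and frames. This supremum is submultiplicative, so it is enough that it tends to zero.

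First, $\mathbb EQ_n\le C$. Dominate the law of $(z,\sqrt FW)$ in the first layer by $C\mathcal N(0,\kappa^{-1}I)$. Under that law $W$ is rotation invariant and independent of $z$ and of all later Jacobians. We may thus average over rotations of $(u,w)$ in their plane. That average of $Q_n$ equals 1, because $Q_n$ is the derivative of the induced diffeomorphism between circles.

Second, propagate the frame by Gram–Schmidt and split $(a,\bar u,\bar w)$ at each layer. On a success, $R=|\zeta|$ contributes $-\log R$ to $\log Q_n$ and leaves the next state and frame unchanged. So $\log Q_n$ contains a binomial number of i.i.d. nondegenerate summands that are independent of the remainder. Consequently $\mathbb P(|\log Q_n|\le K)\to0$ uniformly, for each $K$. Therefore
$$\mathbb EQ_n^q\le e^{-qK}+o(1)+Ce^{-(1-q)K}.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

### A.3 Two networks with the same weights

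Primes refer to the network at $\theta'$. The two states and the two tangent lines form a Markov chain $Z_n$. Put
$$y=h'-h,\qquad r=|y|+\delta,\qquad s=\angle(u,u'),\qquad\ell=\log(1/\delta).$$
As functions of $Z$, $\Phi_p$ and $\Psi$ are evaluated at $(h,y)$ with parameter $\theta$.

**Lemma 2** (One-step estimates). *For small $\delta\ge0$, and for $0<p\le1$, $0<q<1$ and $k\ge1$:*

*(a) $|y_+|\le C\|\Xi\|r$, and $|P\Phi_p-e^{\Lambda(p)}\Phi_p|\le C(\delta^p+|y|^{2p})$.*

*(b) $\mathbb E|m'-m|^k\le C(r+s)^q$.*

*(c) $\sum_{j<n}\mathbb Es_j^q\le C+C\sum_{j<n}\mathbb Er_j^q$.*

*(d) There is $C_0$ such that, if $y\ne0$ and $|y|\ge C_0\delta$, then $\xi=\Psi(h_+,y_+)-\Psi(h,y)$ satisfies*
$$\mathbb Ee^{c|\xi|}\le C,\qquad\mathbb E|\xi-m-\chi|\le C(|y|+\delta/|y|)^{1/2}.$$
*Here $m$ is the increment for the tangent $y/|y|$.*

*Proof.* (a) We have $a'-a=(\sigma_wy/\sqrt F,0)+O(\delta)$, which gives the first bound. Taylor's formula gives $|y_+-Jy|\le C(1+\|\Xi\|)^2(\delta+|y|^2)$. Now use (6) and subadditivity.

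For the other parts, define
$$\rho(x,x')=\max_i|\operatorname{Log}(x_i'/x_i)|,$$
with the principal complex logarithm. It satisfies the triangle inequality. Treating $\rho\le1$ and $\rho>1$ separately gives
$$|\Psi(h,x)-\Psi(h,x')|+\angle(x,x')\le C\rho(x,x').$$

Two estimates control $\rho$.

- By (2), replacing each $\phi'(z_i)$ by $\phi'$ at a point between $z_i$ and $z_i'$ costs at most $C(1+\|\Xi\|)^2r$.
- If $|x|=1$ and $|x'-x|=t\le1/2$, then $\mathbb E\rho(\Xi x,\Xi x')^k\le Ct^q$.

For the second, each coordinate ratio is $\langle x,x'\rangle+t'\mathsf C$, with $0\le t'\le t$ and $\mathsf C$ standard Cauchy. On $\{t(1+|\mathsf C|)\le1/2\}$, the $k$-th power of its logarithm is at most $Ct^q(1+|\mathsf C|)^q$, which has mean $O(t^q)$. The complement has probability $O(t)$. Since the logarithm has bounded moments of every order, Hölder's inequality bounds that part by $Ct^q$.

(b) Choose signs so that $|u-u'|\le\sqrt2s$. If $|u-u'|>1/2$, the claim is the uniform moment bound on $m$. Otherwise apply both estimates to $\rho(Ju,J'u')$, and use that $\psi$ and $\chi$ are Lipschitz.

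(c) The first estimate gives $\angle(J_ju_j',J_j'u_j')\le C(1+\|\Xi\|)^2r_j$. Telescope through the lines $J_{n-1}\cdots J_ju_j'$ for $0\le j\le n$, and apply Lemma 1:
$$\mathbb Es_n^q\le C\lambda^n+C\sum_{j<n}\lambda^{n-j}\,\mathbb Er_j^q.$$
Sum over $n$.

(d) By the mean value theorem, $y_+=D(\bar z)\,\Xi(a'-a)$ with $\bar z_i$ between $z_i$ and $z_i'$. Also $|a'-a|\asymp|y|$. Thus $|\xi|\le C(1+\|\Xi\|^2)+|\log|\mathsf N||$ with $\mathsf N$ standard normal, which gives the exponential moment. For the second bound, apply both estimates to $\rho(Jy,y_+)$, with $x=(y/|y|,0)$, $x'=\sqrt F(a'-a)/(\sigma_w|y|)$ and $t\le C\delta/|y|$. ∎

Define two sets of pair states:
$$\mathcal A=\{a,\ (a'-a)/\delta\text{ are }\kappa\text{-conditioned}\},\qquad\mathcal B=\{a,a',\bar u,\bar u'\text{ are }\kappa'\text{-conditioned}\}.$$
For small $\delta$, we have $|y|\le C\delta$ on $\mathcal A$ and $|y|\ge c$ on $\mathcal B$.

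**Lemma 3** (Accessibility). *There is $\kappa>0$ such that, for any $K,\eta>0$, some $\kappa'=\kappa'(\eta)$ and all small $\delta>0$, each of the following has probability at least $c(K,\eta)>0$:*

*(a) from any state, $|y_+|\le\eta$;*

*(b) from $|y|\le K\delta$, the chain is in $\mathcal A$ two layers later;*

*(c) from $\mathcal A$, $|y_+|\ge K\delta$;*

*(d) from $|y|\ge\eta$, the next state is in $\mathcal B$.*

*Proof.* (a) Take $\|\Xi\|$ small.

(b) A first layer with small $\|\Xi\|$ brings $(h,y/\delta)$ into any prescribed neighbourhood of $(0,0)$. In these coordinates the layer map extends continuously to $\delta=0$, jointly in the weights, $\theta$ and the direction $(d_w,d_b)=(\theta'-\theta)/\delta$.

At that limit, take $W=0$ and $b=(x/\sigma_b)e_1$ in the second layer. Then $a_+$ and $(a'_+-a_+)/\delta$ lie in one coordinate plane, with determinant proportional to
$$(\sigma_wd_b-\sigma_bd_w)\,\phi(x)-\sigma_wd_b\,x\phi'(x).$$
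The two coefficients do not both vanish. The functions $\phi$ and $x\phi'$ are linearly independent, since $\phi$ is not a power. So some $x$ makes the determinant nonzero. Open sets of weights have positive probability, and compactness in $(\theta,d)$ makes all constants uniform. Only the first layer depends on $K$, so $\kappa$ does not.

(c) Split $(a,(a'-a)/\delta)$. Use the event that $|z|\le1$ and $|z'-z|/\delta\in[K',2K']$, with $K'$ large.

(d) We first note that
$$\phi'*\nu\not\equiv0\quad\text{for every nonzero compactly supported signed measure }\nu. \tag{9}$$
Indeed, $\widehat{\phi'}$ is nonzero near 0 and $\hat\nu$ is entire.

At $\delta=0$, take $W=\mathbf 1w^\top$ with $\sigma_w\langle w,y\rangle=1$ and $\langle w,u\rangle\langle w,u'\rangle\ne0$. Choosing $b$ prescribes $z$ freely, and $z'=z+\mathbf 1$. The vectors $y_+,u_+,u_+'$ are proportional to the values at $z_1,\dots,z_F$ of
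$$\phi(\cdot+1)-\phi,\qquad\phi',\qquad\phi'(\cdot+1).$$
These functions are linearly independent by (9). Since $F\ge3$, some $z$ makes the three vectors independent. The last coordinate of $a_+$ is nonzero, so $a_+,a_+',\bar u_+,\bar u_+'$ are independent too. Continuity and compactness finish the proof. ∎

### A.4 How often the two networks separate

**Proposition 2.** *In either regime, write $\omega=\omega_\theta(\delta)$. There are $q<1$ and $\eta>0$ such that, for small $\delta$, every initial state and every $n$,*
$$\sum_{j<n}\mathbb E|y_j|^q\le C(n\omega+\ell),\qquad\sum_{j<n}\mathbb P(|y_j|\ge\eta)\ge cn\omega-C\ell. \tag{10}$$
*Moreover, the chain hits $\mathcal A$ within $C\ell^2$ layers with probability at least $c$.*

**Proof in regime (O).** By a finite covering, we may assume that one $q$ satisfies $\alpha<q<\min(1,2\alpha)$ with uniform margins. Then $\Lambda(q)>0$.

*Step 1: return to scale $\delta$.* Let $p<1$ satisfy $\Lambda(p)<0$, and put $H=\min(\Phi_p,c_*)$ with $c_*$ small. Then $PH\le\lambda H+C\delta^p$. This follows from Lemma 2(a) where $\Phi_p\le c_*$, and from Lemma 3(a) elsewhere. Since $H\asymp|y|^p$,
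$$\mathbb E|y_n|^p\le C(\lambda^n+\delta^p). \tag{11}$$
Markov's inequality and Lemma 3(b) now give $\mathbb P(Z_n\in\mathcal A)\ge c$ for all $n\ge C\ell$.

*Step 2: upper bound.* Let $G=\Phi_\alpha-\Phi_q+K|y|^{2\alpha}$, with $K$ large enough that $G\asymp|y|^\alpha$. For small $|y|$, Lemma 2(a) and $q<2\alpha$ give
$$PG-G\le C\delta^\alpha-c|y|^q.$$
For small $c_*$, the function $\min(G,c_*)$ satisfies such an inequality everywhere. Indeed, where $G>c_*$ its drift is at most $-c$ by Lemma 3(a). Summing over layers gives the first bound in (10).

*Step 3: lower bound.* Put $p=\alpha/2$ and $G=\Phi_\alpha+\Phi_q-\delta^{\alpha-p}\Phi_p$. By Lemma 2(a),
$$PG-G\ge c|y|^q-C|y|^{2\alpha}+\delta^{\alpha-p}\big(c|y|^p-C|y|^{2p}\big)-C\delta^\alpha.$$
This is nonnegative on $K\delta\le|y|\le\eta$, for large $K$ and small $\eta$. Enlarge $K$ so that $\mathcal A\subset\{|y|\le K\delta\}$. Choose $K_1$ so that the bounded function $H=(G-K_1\delta^\alpha)^+$ vanishes on $\{|y|\le K\delta\}$.

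By Jensen's inequality, $PH-H\ge0$ on $\{|y|<\eta\}$. By Lemma 3(c), $PH-H\ge c\delta^\alpha$ on $\mathcal A$. Summing,
$$c\delta^\alpha\sum_{j<n}\mathbb P(Z_j\in\mathcal A)\le C+C\sum_{j<n}\mathbb P(|y_j|\ge\eta).$$
Step 1 completes the proof.

**Proof in regime (E).** Put $x=(\Psi+\ell)^+\in[0,\ell+C]$, with $x=0$ when $y=0$. Let $\xi$ now denote the increment of $x$. By Lemma 2(a,d), it has a uniformly bounded exponential moment.

Call $\{x<K\}$ the *bottom*, $\{x>\ell-K\}$ the *top*, and the rest the *bulk*. Take $K$ large enough that $\mathcal A$ lies in the bottom. Let $n_{\rm bot}$, $n_{\rm top}$ and $n_{\mathcal A}$ be the expected numbers of visits before time $n$. Lemma 3(b) gives $n_{\mathcal A}\ge cn_{\rm bot}-2$.

*Step 1: the boundary weight.* Let $g=e^{-\gamma_0x}+e^{-\gamma_0(\ell-x)}$, with $\gamma_0\le1/4$ small. Clipping $x$ at zero changes the mean increment by $O(e^{-cx})$. Hence Lemma 2(d) and (8) give, in the bulk,
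$$|\mathbb E\xi|\le|\chi|+Cg^2,\qquad\mathbb P(|\xi|\ge\tfrac12)\ge c.$$
The second bound implies $\mathbb Ee^{\pm\gamma_0\xi}\ge1\pm\gamma_0\mathbb E\xi+c$. So for large $K$ and small $\delta$, in the bulk,
$$Pg-g\ge cg\ge|\mathbb E\xi|-|\chi|. \tag{12}$$
Since $g$ is bounded, summing gives
$$\sum_{j<n}\mathbb Eg(Z_j)\le C(1+n_{\rm bot}+n_{\rm top}). \tag{13}$$

*Step 2: the ends are visited.* Everywhere, $P(x^2)-x^2\ge c-C\ell(g+|\chi|)$. At the two ends this holds because $g\ge e^{-\gamma_0K}$. Sum, and use (13) and $|\chi|\le\ell^{-2}$:
$$n_{\rm bot}+n_{\rm top}\ge cn/\ell-C\ell. \tag{14}$$

*Step 3: the two ends are comparable.* Let $f(x)$ be one of $x$, $\ell-x$ and $x(\ell-x)/\ell$. Put $G=(f+g-K-\sup g)^+$, so that $0\le G\le C\ell$. In the bulk, $|f'|\le1$, so (12) and Jensen's inequality give
$$PG-G\ge-|\chi|-C|f''|.$$

The first and third choices of $G$ vanish on the bottom. Their drift is nonnegative there, and at least $c$ on $\mathcal A$ by Lemma 3(c). The second and third vanish on the top, where their drift is at least $c$ by Lemma 3(a). For the third choice we also use that a jump past $\ell/2$ from either end has probability $o(1)$. At an end where $G$ does not vanish, the drift is at least $-C$.

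Summing for the three choices yields
$$n_{\rm bot}\le C(n_{\rm top}+\ell+n/\ell^2),\qquad n_{\rm top}\le C(n_{\rm bot}+\ell+n/\ell^2),\qquad n_{\rm bot}+n_{\rm top}\le C(\ell+n/\ell).$$
With (14), each of $n_{\rm bot}$, $n_{\rm top}$ and $n_{\mathcal A}$ lies between $cn/\ell-C\ell$ and $C(n/\ell+\ell)$.

We have $|y|^{1/2}\le Cg$ everywhere, and $|y|\ge c$ on the top. So (10) follows from these bounds and (13). Finally, take $n=C'\ell^2$ with $C'$ large. The strong Markov property gives $n_{\mathcal A}\le\mathbb P(\text{hit }\mathcal A\text{ before }n)\,\sup_Zn_{\mathcal A}$, which proves the hitting bound. ∎

### A.5 Covariances, smoothing, and Theorem 1

Let $\mathcal R_N$ denote a sum of $N$ independent copies of $\log R$, where $R$ is the length of an isotropic Gaussian vector in $\mathbb R^F$. The characteristic function of $\log R$ decays exponentially and has modulus below 1 away from 0. By Fourier inversion, the density of $\mathcal R_N$ is at most $CN^{-1/2}$, and its derivative is at most $C/N$ in modulus.

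**Lemma 4.** *In either regime, for small $\delta$ and from every initial state:*

*(a) $\mathbb E[M_nM_n']=n\Gamma(\theta,\theta')+O(\ell^2)$ for a constant $\Gamma(\theta,\theta')$. The same holds for $M_n^2$ and $M_n'^2$, with $\Gamma(\theta,\theta)=\sigma^2(\theta)$.*

*(b) $\|M_n'-M_n\|_k\le C_k(n\omega+\ell)^{1/2}$ for every $k$.*

*(c) $M_n=M^\circ+\mathcal R_N$, with the summands independent of $(M^\circ,N)$, and $\mathbb P(N<cn)\le e^{-cn}$. This part holds for every $\theta$.*

*(d) $(M_n,M_n')=(M^\circ,M'^\circ)+(\mathcal R_N,\mathcal R_N')$, with all summands independent of one another and of $(M^\circ,M'^\circ,N)$, and $\mathbb P(N<cn\omega)\le Ce^{-cn\omega/\ell}$.*

*Proof.* (a) Let $f(Z)=\mathbb E[mm'\mid Z]$ and $f_n(Z)=\mathbb E_Z\sum_{j<n}f(Z_j)$. The function $f$ is bounded. By Lemma 2(b) with $r=0$, it is Hölder in each tangent line. So by Lemma 1, changing only the tangents in $Z$ changes $f_n(Z)$ by $O(1)$.

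Split $(a,(a'-a)/\delta)$ at each visit to $\mathcal A$. By Proposition 2, the first success takes expected time $O(\ell^2)$. Immediately after it, the law of $(h,h')$ does not depend on the past. Shifting the sum to begin at that time changes its mean by $O(\ell^2)$. Hence $\sup f_n-\inf f_n\le C\ell^2$.

The sequence $\sup f_n$ is subadditive and $\inf f_n$ is superadditive. They therefore have a common growth rate $\Gamma$, and $n\Gamma$ lies between them. The squares are treated identically.

(b) Lemma 2(c) and Proposition 2 give
$$\sup_Z\mathbb E_Z\sum_{j<n}(r_j+s_j)^q\le B:=C(n\omega+\ell).$$
Expanding a power over ordered times and using the Markov property, the $k$-th moment of this sum is at most $k!B^k$. Now apply Lemma 2(b) and (5).

(c) Split $(a,\bar u)$ at every layer. The number of successes is binomial.

(d) Split $(a,a',\bar u,\bar u')$ at each visit to $\mathcal B$. On a success, $|\zeta|$ and $|\zeta'|$ are independent and do not affect the pair chain. We can therefore draw them from two separate i.i.d. sequences, which gives the decomposition.

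Consider a block of $\lceil K\ell/\omega\rceil$ layers, with $K$ large. By Proposition 2 and Lemma 3(d), its expected number of successes is of order $\ell$ from every state. As in (b), the second moment is $O(\ell^2)$. By the Paley–Zygmund inequality, each block has at least $c\ell$ successes with conditional probability at least $c$. A Chernoff bound over blocks finishes the proof. ∎

**Proof of Theorem 1.** By (7) and part (a), the limit exists and equals $\sigma^2(\theta)+\sigma^2(\theta')-2\Gamma(\theta,\theta')$. Part (b) bounds it above by $C\omega$. Part (d) gives
$$\operatorname{Var}(M_n'-M_n)\ge2\,\mathbb EN\,\operatorname{Var}\log R\ge cn\omega$$
for large $n$. ∎

### A.6 Theorems 2 and 3

Call a probability *negligible* if it is $O(L^{-k})$ for every $k$. Let
$$\mathcal W=\{\theta\in U:|\chi(\theta)-t|\le L^{-1/2}\log L\}.$$
By (7) and the exponential Markov inequality for $M_L$, an edge with an endpoint outside $\mathcal W$ is cut with probability at most $Ce^{-c\log^2L}$. This is negligible.

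We prove Theorem 2 and Theorem 3(i) together. For large $L$, every $\theta\in\mathcal W$ is in regime (E) or (O), respectively, for all $\delta\in[\varepsilon,\delta_0]$. For some $\beta\in(0,1)$, uniformly on $\mathcal W$,
$$L\omega_\theta(\varepsilon)\ge L^\beta,\qquad L\varepsilon^2=o(\omega_\theta(\varepsilon)),\qquad\log(1/\varepsilon)=L^{o(1)}. \tag{15}$$
Also $\omega_\theta(\delta)\ge\delta$. Fix a small $\gamma\in(0,\beta/200)$ and put $L'=\lceil L^{1-\gamma}\rceil$.

**Step 1: two variables per edge.** For an edge $e=\{\theta,\theta'\}$ with $\theta\in\mathcal W$, put
$$V_e=V(\theta,\theta'),\qquad\mu_e=\sqrt L\,(\chi(\theta)-t),\qquad\Delta=M'_{L-L'}-M_{L-L'},$$
$$X_e=\mu_e+\frac{M_L+\Delta/2}{\sqrt L},\qquad Y_e=\frac{\Delta}{\sqrt{LV_e}}.$$
All moments of $Y_e$ are bounded, by Lemma 4(b). By the same lemma, the last $L'$ layers change $M'-M$ by $o(\sqrt{LV_e})$, outside a negligible event.

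An edge is cut when the midpoint of its two values of $S_L$ is within half their difference of $tL$. So (7) and (15) give, outside a negligible event,
$$\begin{aligned}e\text{ cut}&\implies|X_e|\le\sqrt{V_e}\,\big(|Y_e|/2+o(1)\big),\\ e\text{ not cut}&\implies|X_e|\ge\sqrt{V_e}\,\big(|Y_e|/2-o(1)\big).\end{aligned} \tag{16}$$

**Step 2: edges for the lower bound.** We need an interval of rows and an integer $k$ with the following property. Each row has a crossing point such that, for all $0<d\le1/k$, $\chi-t$ is at least $d^k$ at distance $d$ on one side and at most $-d^k$ at distance $d$ on the other. The crossing points must lie in a set of diameter less than $\delta_0/2$.

In the transversal case, divide $\mathcal C_t$ into finitely many short arcs and treat each one. In general, analyticity gives such a point and some $k$ in every row. Fixing $k$, the orientation and a short closed interval containing the crossing defines a closed set of rows. Countably many such sets cover all rows, so by Baire's theorem one contains an interval.

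Let $K$ be four times the Lipschitz constant of $\chi$, and put $\vartheta=K\varepsilon\sqrt L$. In each grid row $i$ of the interval, choose distinct horizontal edges $e_{ij}$ with
$$|\mu_{e_{ij}}-j\vartheta|\le\vartheta/4,\qquad|j|\vartheta\le\tfrac12\log L.$$
They can all be taken within $L^{-1/(3k)}$ of the crossing. Let $\theta_i$ be the left endpoint of $e_{i0}$, and put $\omega_i=\omega_{\theta_i}(\varepsilon)$. Since $\alpha$ is Lipschitz in (O), and $\omega$ does not depend on $\theta$ in (E),
$$V_{e_{ij}}\asymp\omega_i,\qquad\sum_i\sqrt{\omega_i}\ge\frac{c\max_i\sqrt{\omega_i}}{\varepsilon\log L}. \tag{17}$$
Call two rows *far* if they are at least $L^{-\gamma}$ apart.

**Step 3: the Gaussian counterpart.** Let $\mathbb P^G$ denote the law obtained by replacing the martingales $M_n(\theta)$ by Brownian motions with covariance $\Gamma$. Under it, $\operatorname{Var}X_e\asymp1$ and $\operatorname{Var}Y_e\to1$. Also
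$$|\operatorname{Cov}(X_e,Y_e)|\le\frac{|\sigma^2(\theta')-\sigma^2(\theta)|}{2\sqrt{V_e}}\to0.$$
So the density of $(X_e,Y_e)$ is at most $C\exp(-c(x-\mu_e)^2-cy^2)$.

For far rows $i,i'$, let $\Sigma_{ii'}$ be the $2\times2$ matrix of $\Gamma$ at $\theta_i,\theta_{i'}$. Write $V=V(\theta_i,\theta_{i'})$. Then
$$4\det\Sigma_{ii'}=\big(V-(\sigma_i-\sigma_{i'})^2\big)\big((\sigma_i+\sigma_{i'})^2-V\big).$$
Since $\sigma$ is Lipschitz, the least eigenvalue is at least $cV\ge cL^{-\gamma}$ when $\delta_0$ is small.

For a selected edge $e$ in row $i$, the variable $X_e-\mu_e$ differs from $M_L(\theta_i)/\sqrt L$ by a variance of at most $C\omega_{\theta_i}(2L^{-1/(3k)})$. This is at most $C\gamma V$ for small $\gamma$ and large $L$. In (E) the comparison is a ratio of logarithms, and in (O) the ratio tends to zero. Hence, for selected edges in far rows,
$$(1-C\sqrt\gamma)\,\Sigma_{ii'}\preceq\operatorname{Cov}^G(X_e,X_{e'})\preceq(1+C\sqrt\gamma)\,\Sigma_{ii'}, \tag{18}$$
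where the middle term is the covariance matrix and $C$ does not depend on $\gamma$.

**Step 4: a local limit theorem.** We claim that, for all intervals $I,I'$ and up to negligible errors,
$$\begin{aligned}|(\mathbb P-\mathbb P^G)(X_e\in I,\ Y_e\in I')|&\le C|I|\,L^{-\beta/100},\\ |(\mathbb P-\mathbb P^G)(X_e\in I,\ X_{e'}\in I')|&\le C|I||I'|\,L^{-\beta/100}.\end{aligned} \tag{19}$$
The first line holds for every edge of Step 1. The second holds for selected edges in far rows.

*Coarse comparison.* After centring, each pair is the terminal value of a martingale. Divide the layers into $n\asymp L^{\beta/2}$ blocks of length $O(L/n)$, with $L-L'$ as a block boundary. Every covariance involves only two parameters at a time. So by Lemma 4(a), the conditional covariance of a block differs from its Gaussian value by at most $L^{-\beta+o(1)}$. By Lemma 4(b) and (5), its conditional third absolute moment is $O(n^{-3/2})$.

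Replace the blocks by independent Gaussian increments, last block first, and Taylor expand to third order each time. For a test function whose first three derivatives are $O(A^3)$, the total error is at most
$$CA^3\big(nL^{-\beta+o(1)}+n^{-1/2}\big)\le CA^3L^{-\beta/4}.$$
Smooth the indicator of a rectangle at scale $1/A$, with $A=L^{\beta/16}$. Each Gaussian coordinate has a bounded density, so $\mathbb P$ and $\mathbb P^G$ agree on all rectangles to within $\epsilon_0=CL^{-\beta/16}$.

*Smoothing.* Apply Lemma 4(c) to the last $L'$ layers, which do not affect $Y_e$. Outside a negligible event, the law of $X_e$ on $\{Y_e\in I'\}$ is a mixture of translates of laws of $\mathcal R_N/\sqrt L$ with $N\ge cL'$. Its density is therefore $CL^\gamma$-Lipschitz.

Likewise, apply Lemma 4(d) on the last $L'$ layers to the left endpoints of $e$ and $e'$. Now $N\ge cL^{1-2\gamma}$, so the density of $(X_e,X_{e'})$ is $CL^{3\gamma}$-Lipschitz. By Step 3, the Gaussian densities obey the same bounds.

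Suppose two $B$-Lipschitz functions on $\mathbb R^d$ have integrals within $\epsilon_0$ on every cube. Averaging over a cube of side $(\epsilon_0/B)^{1/(d+1)}$ shows that they differ pointwise by at most $C(B^d\epsilon_0)^{1/(d+1)}$. Taking $d=1,2$ proves (19).

**Step 5: upper bound.** Outside a negligible event, $|Y_e|\le L^{\beta/400}$. Divide this range into unit intervals, and use (16), (19) and Step 3:
$$\mathbb P(e\text{ cut})\le C\sqrt{V_e}\,\big(e^{-c\mu_e^2}+L^{-\beta/200}\big).$$
If $U$ is transversal, the bracket sums to $O(1/(\varepsilon\sqrt L))$ over the edges based in one row of $\mathcal W$. Summing over rows,
$$\mathbb EN_L(\varepsilon,t)\le\frac{C}{\varepsilon^2\sqrt L}\int_{\mathcal C_t}\sqrt{\omega_\theta(\varepsilon)}\,d\sigma_b. \tag{20}$$
The negligible terms total $\varepsilon^{-2}O(L^{-k})$ and are absorbed. Markov's inequality gives the upper bound in probability.

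**Step 6: lower bound.** Fix a small $\eta>0$. Let $\mathsf K$ count the selected edges with $|X_{e_{ij}}|\le\eta\sqrt{\omega_i}$, and put $p_i=2\eta\sqrt{\omega_i}/\vartheta$. By (15), $p_i\to\infty$ uniformly. By (19) and a Riemann sum over $j$,
$$\mathbb E\mathsf K=(1+o(1))\sum_ip_i.$$

*Far rows.* By (18), the centred Gaussian density of each pair $(X_{e_{ij}},X_{e_{i'j'}})$ is at most $1+C\sqrt\gamma$ times one probability density that does not depend on $j,j'$. For each real $x$, at most $(1+o(1))p_i$ indices $j$ satisfy $|x+\mu_{e_{ij}}|\le\eta\sqrt{\omega_i}$. Together with (19), this shows that rows $i,i'$ contribute at most $(1+C\sqrt\gamma+o(1))\,p_ip_{i'}$ to $\mathbb E\mathsf K^2$.

*Near rows.* Take distinct selected edges in rows a distance $d<L^{-\gamma}$ apart. Their left endpoints are at least $d\vee\varepsilon$ apart. Outside a negligible event, a counted edge in row $i$ satisfies
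$$|\mu_e+M_L/\sqrt L|\le L^{\gamma/10}\sqrt{\omega_i}.$$
Apply Lemma 4(d) over all $L$ layers, and condition on everything except $\mathcal R_N'$. This bounds the conditional probability for the second edge. Then apply Lemma 4(c) to the first edge. Up to a negligible term, both are counted with probability at most
$$CL^{\gamma/5}\sqrt{\omega_i\omega_{i'}}\,(d\vee\varepsilon)^{-1/2}.$$
Each row has $O(\log L/\vartheta)$ selected edges. The sum of $(d\vee\varepsilon)^{-1/2}$ over near pairs of rows is $O(\varepsilon^{-2}L^{-\gamma/2})$. By (17), these pairs contribute $o((\mathbb E\mathsf K)^2)$. So do the diagonal terms.

Thus $\operatorname{Var}\mathsf K\le(C\sqrt\gamma+o(1))(\mathbb E\mathsf K)^2$.

By (16), a counted edge that is not cut has $|Y_e|\le C\eta$. By (19) and Step 3, the expected number of such edges is at most $(C\eta+o(1))\mathbb E\mathsf K$. The inequalities of Chebyshev and Markov now give
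$$\mathbb P\Big(N_L(\varepsilon,t)<\tfrac14\mathbb E\mathsf K\Big)\le C\sqrt\gamma+C\eta+o(1),\qquad\mathbb E\mathsf K\asymp\frac{\eta}{\varepsilon\sqrt L}\sum_i\sqrt{\omega_i}.$$
Since $\gamma$ and $\eta$ are arbitrarily small, this proves the lower bounds in (3) and (4), in probability and hence in mean. With (20) and the trivial bound $N_L\le C\varepsilon^{-2}$, Theorem 2 and Theorem 3(i) follow.

**Step 7: Theorem 3(ii).** Fix $p\in(0,1)$. By convexity, $\Lambda(p)<0$ near $\mathcal C_t$, which is all that the proof of (11) requires. The proof of Lemma 4(b) then gives $\|M_L'-M_L\|_k\le C_k(L\varepsilon^p+1)^{1/2}$.

Since $\varepsilon\ge1/L$, it follows that $|S_L'-S_L|\le L^{2-p}\varepsilon$ outside a negligible event. By Lemma 4(c), an edge is cut with probability at most $CL^{3/2-p}\varepsilon$. There are $O(\varepsilon^{-2}L^{-1/2}\log L)$ edges in $\mathcal W$, so
$$\mathbb EN_L(\varepsilon,t)\le C\varepsilon^{-1}L^{1-p}\log L.$$
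Let $p\uparrow1$. Conversely, each row contains a cut with probability tending to one, because $U$ straddles $t$. ∎

### A.7 Theorem 4

Consider a pair chain with $\chi(\theta)\ge c$ and small $\delta\ge0$. Put
$$H=\exp\big(-\gamma\max\{\Psi,\log K\delta\}\big)\asymp r^{-\gamma},$$
and take $K$ large, then $\eta$ and $\gamma$ small. There are three cases.

- If $\Psi\ge\log K\delta$ and $|y|\le\eta$, Lemma 2(d) gives $\mathbb E\xi\ge\chi/2$. With the exponential moment, this gives $PH\le\lambda H$.
- If $|y|>\eta$, the same lemma gives $PH\le C$.
- If $\Psi<\log K\delta$, then $H$ is at its maximum, so $PH\le H$. Lemma 3(b,c) gives $P^3H\le\lambda H$. This case is absent when $\delta=0$.

Hence $PH\le H+C$ and $P^3H\le\lambda H+C$ everywhere, and so
$$\mathbb Er_n^{-\gamma}\le C+C\lambda^{n/3}r_0^{-\gamma}.$$

Let $h_1,h_2$ be the states of the two inputs at $\theta$ after $L-2$ layers, and let $h_3,h_4$ be those at $\theta'$. Apply the last bound to the three pairs containing $h_3$. Each has $r_0\ge e^{-cL}$. So for small $c$ and some fixed $\eta'>0$, with probability at least $1/2$, the state $h_3$ is at distance at least $\eta'$ from the other three.

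It remains to steer the last two layers. By continuity and compactness, it suffices to do so for each such configuration at $\theta'=\theta$.

Take $W=\mathbf 1w^\top$, with $w$ chosen so that $t_3\notin\{t_1,t_2,t_4\}$, where $t_j=\sigma_w\langle w,h_j\rangle$. By (9), the function $\phi(\cdot+t_3)-\phi(\cdot+t_4)$ is not a multiple of $\phi(\cdot+t_1)-\phi(\cdot+t_2)$. A suitable bias therefore puts the next difference $h_3-h_4$ outside the span of the next difference $h_1-h_2$.

Choose the final weight matrix to annihilate the second of these vectors and to stretch the first as much as needed. Then $d_L(\theta)<\tau<d_L(\theta')$. These inequalities are strict, so they persist on an open set of weights and for small $\varepsilon$. ∎
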